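\documentclass[10pt,reqno]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\| #1 \|}

\title{McDiarmid's inequality and filter stability for hidden Markov chains:\\
a sharp threshold at Shannon capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

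\begin{document}
\maketitle

\begin{abstract}
A spectral gap suffices for Hoeffding's inequality along a Markov chain, with constants that do not depend on the state space. We determine when it also suffices for McDiarmid's inequality, that is, for arbitrary functions of the observed values with bounded differences. Suppose that the chain converges in \(L^2(\pi)\) at rate \(\lambda\) and is observed through a memoryless channel of Shannon capacity \(\sfC\). If \(\sfC<2\log(1/\lambda)\), the observations satisfy McDiarmid's inequality with a constant independent of the state space. If \(\sfC>2\log(1/\lambda)\), there are chains with this rate for which a Lipschitz function of \(n\) observations fluctuates on the scale \(n\). For observables with \(q\) values, seen without noise, the threshold is \(\lambda^2q=1\). The same threshold governs the nonlinear filter. Below it, for a channel with positive entries, the filter forgets its prior exponentially fast, with no minorization or total variation assumption on the chain. Above it, the filter may never forget. Both positive results follow from one estimate on the Feynman--Kac product, summed over all possible observations.
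\end{abstract}

\section{Introduction}

Let \((X_t)_{t\ge0}\) be a Markov chain with kernel \(P\), started from an invariant law \(\pi\), and let \(\Pi\) be the projection of \(L^2(\pi)\) onto the constants. Suppose that \(\norm{P-\Pi}\le\lambda<1\) and that \(f_t\) takes values in an interval of length \(c_t\). The inequality of \citet[Theorem~1]{fan2021} states that
\begin{equation}
\label{eq:hoeffding}
\bbP_\pi\Big\{\sum_{t=1}^n\big(f_t(X_t)-\pi(f_t)\big)\ge\varepsilon\Big\}
\le\exp\Big(-\frac{1-\lambda}{1+\lambda}\cdot\frac{2\varepsilon^2}{\sum_tc_t^2}\Big).
\end{equation}
\citet{kachaiev2026} reduced its proof to two steps: the gap is inserted into a Feynman--Kac product, and a one-step estimate does the rest. For independent variables, \eqref{eq:hoeffding} is only the linear case of the inequality of \citet{mcdiarmid1989}, in which the sum is replaced by any function that changes by at most \(c_t\) when its \(t\)-th argument changes. Is a spectral gap enough for such functions of \(f_1(X_1),\dots,f_n(X_n)\)?

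\medskip
The known extensions of McDiarmid's inequality use convergence in total variation. \citet{marton1996} treated contracting chains, \citet{samson2000} uniformly mixing ones, and \citet{kontorovich2008} hidden Markov chains under a contraction condition. The constant of \citet{paulin2015} is proportional to the mixing time, and that of \citet{dedecker2015} depends on the return times to a small set. The gap controls none of these quantities. A bounded-degree expander on \(N\) vertices has mixing time of order \(\log N\). On a general state space, every \(P^m(x,\cdot)\) may be singular with respect to \(\pi\).

\medskip
We show that the answer depends on the size of the gap, and that it changes at an explicit threshold. Suppose that each \(f_t\) takes at most \(q\) values. If \(\lambda^2q<1\), then every function \(F\) of the observed values with differences bounded by \(c_t\) satisfies
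\begin{equation}
\label{eq:intro-q}
\bbP_\pi\{F-\bbE_\pi F\ge\varepsilon\}
\le\exp\Big(-c\,(1-\lambda\sqrt q)\,\frac{\varepsilon^2}{\sum_tc_t^2}\Big),
\end{equation}
where \(c>0\) is an absolute constant. More generally, assume only that \(\norm{P^m-\Pi}\le A\lambda^m\), and let the values \(f_t(X_t)\) be seen through a noisy channel of Shannon capacity \(\sfC\). Theorem~\ref{thm:mcdiarmid} gives McDiarmid's inequality whenever
\begin{equation}
\label{eq:threshold}
\sfC<2\log(1/\lambda).
\end{equation}
Theorem~\ref{thm:converse} shows that this condition is sharp for every channel and every \(\lambda\). Under the opposite strict inequality, even the law of large numbers for Lipschitz functions fails. These examples use a prefactor \(A>1\). For \(A=1\) we locate the critical capacity up to an additive \(\log6\).

\medskip
The reason for the threshold is a competition between two rates. Consider the filter, that is, the conditional law of the current state given the observations so far. Each observation adds at most \(\sfC\) nats of information about the state. As long as the filter is concentrated, the transitions remove at least about \(2\log(1/\lambda)\) nats per step. Under~\eqref{eq:threshold} the filter therefore stays spread out, and for a spread-out law an \(L^2\) estimate is as good as mixing in total variation. When~\eqref{eq:threshold} is reversed, the observations can form an error-correcting code for the trajectory.

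\medskip
The same estimate answers a second question: when does a spectral gap of the signal imply that the filter forgets its prior? For channels with positive entries, Theorem~\ref{thm:filter} proves exponential forgetting under~\eqref{eq:threshold}, at a rate independent of the state space. Theorem~\ref{thm:unstable} shows that the threshold is again sharp. When \(\lambda^{-2}\) is an integer, it is attained with \(A=1\) and a single observable.

\section{McDiarmid's inequality}
\label{sec:mcdiarmid}

\paragraph{Notation.}
Logarithms are natural, and \(\sfh\) is the binary entropy function. We write \(\norm{u}_p\) for the norm of \(L^p(\pi)\). Operator norms without a subscript refer to \(L^2\). The adjoint \(P^*\) transports densities: if \(X_t\) has law \(u\pi\), then \(X_{t+1}\) has law \((P^*u)\pi\). It is a positive contraction of every \(L^p(\pi)\). A function \(F\) of \(n\) variables has \emph{differences bounded by} \((c_t)\) if changing the \(t\)-th variable alone changes \(F\) by at most \(c_t\).

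\paragraph{Setup.}
The state space \(\cX\) is an arbitrary measurable space. We assume that, for some \(A\ge1\) and \(\lambda\in(0,1)\),
\begin{equation}
\label{eq:gap}
\norm{P^m-\Pi}\le A\lambda^m,\qquad m\ge1.
\end{equation}
The case \(A=1\) is the hypothesis of~\eqref{eq:hoeffding}. A \emph{channel} is a stochastic matrix \(W(y\mid a)\) with finite input and output alphabets \(\cI\) and \(\cO\). Outputs that have probability zero under every input are discarded. Let \(f_t:\cX\to\cI\) be measurable. Given the chain, the observations \(Y_1,Y_2,\dots\) are independent, and \(Y_t\) has law \(W(\cdot\mid f_t(X_t))\).

The capacity \(\sfC\) is the largest mutual information between the input and the output. If \(Q\) is a maximizing input law and \(R_Q\) is its output law, then
\begin{equation}
\label{eq:kkt}
\sum_yW(y\mid a)\log\frac{W(y\mid a)}{R_Q(y)}\le\sfC\qquad\text{for every }a\in\cI;
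\end{equation}
see \citet[Theorem~4.5.1]{gallager1968}. In particular, \(R_Q\) has full support. For \(1<p\le2\), let
\begin{equation}
\sfC_p:=\min_R\max_a\frac1{p-1}\log\sum_yW(y\mid a)^pR(y)^{1-p}\ \ge0
\end{equation}
be the R\'enyi capacity, where \(R\) ranges over laws on \(\cO\). Taking \(R=R_Q\) and using~\eqref{eq:kkt} shows that \(\limsup_{p\downarrow1}\sfC_p\le\sfC\). Hence, under~\eqref{eq:threshold}, we may define
\begin{equation}
\label{eq:k}
\Gamma:=\sup_{1<p\le2}\frac{p-1}{p}\Big(2\log\frac1\lambda-\sfC_p\Big)>0,
\qquad
k:=\Big\lceil\frac{2\log(8A)}{\Gamma}\Big\rceil .
\end{equation}
The integer \(k\) depends only on \(A\), \(\lambda\) and \(W\). It takes the place of the mixing time.

\begin{theorem}
\label{thm:mcdiarmid}
Assume~\eqref{eq:gap} and \(\sfC<2\log(1/\lambda)\). If \(F:\cO^n\to\bbR\) has differences bounded by \((c_t)\), then, with \(Y=(Y_1,\dots,Y_n)\) and for every \(\varepsilon>0\),
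\[
\bbP_\pi\{F(Y)-\bbE_\pi F(Y)\ge\varepsilon\}
\le\exp\Big(-\frac{\varepsilon^2}{C_0\,k\sum_{t=1}^nc_t^2}\Big),
\]
where \(C_0\) is an absolute constant.
\end{theorem}

\begin{remark}
For the noiseless channel on \(q\) letters, \(\sfC=\sfC_2=\log q\). Thus \(\Gamma\ge-\log(\lambda\sqrt q)\ge1-\lambda\sqrt q\), and~\eqref{eq:intro-q} follows. In particular, the labels seen by a random walk on any two-coloured expander with \(\lambda<1/\sqrt2\) satisfy McDiarmid's inequality, with a constant independent of the number of vertices.
\end{remark}

\begin{remark}
The proof gives \(C_0=264^2\). We have not tried to optimize it.
\end{remark}

The proof uses the Feynman--Kac products of the model. For a word \(y\in\cO^m\) read at times \(s+1,\dots,s+m\), put
\begin{equation}
T_y:=M_{s+m,y_m}P^*\cdots M_{s+1,y_1}P^*,
\end{equation}
where \(M_{t,z}\) is multiplication by \(W(z\mid f_t(\cdot))\). All our estimates are uniform in \(s\), which we omit from the notation. If \(X_s\) has law \(u\pi\), then \((T_yu)\pi\) is the law of \(X_{s+m}\) restricted to the event that \(y\) is observed. Consequently,
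\begin{equation}
\label{eq:sum}
\sum_{y\in\cO^m}T_y=P^{*m},\qquad\sum_{y\in\cO^m}\norm{T_yu}_1\le\norm{u}_1 .
\end{equation}
Under \(\bbP_\pi\), the filter at time \(t\) has density \(h_t:=T_y\one/\pi(T_y\one)\), where \(y=(Y_1,\dots,Y_t)\).

\begin{proof}[Proof of Theorem~\ref{thm:mcdiarmid}]
Lemma~\ref{lem:two-norm} below provides a multiple \(\norm{\cdot}_*\) of an \(L^p\) norm such that \(\norm{\one}_*\le1\) and
\begin{align}
\sum_{y\in\cO^k}\norm{T_yu}_*&\le\norm{u}_1+\tfrac14\norm{u}_*,
\label{eq:drift}\\
\norm{P^{*mk}u-\pi(u)}_1&\le4^{-m}\norm{u}_*,\qquad m\ge1.
\label{eq:mix}
\end{align}
Adding dummy variables, we may assume that \(k\) divides \(n\). Let \(Z_j\) be the \(j\)-th block of \(k\) observations, let \(\cF_j:=\sigma(Z_1,\dots,Z_j)\), and set \(V_j:=\norm{h_{jk}}_*\). Given \(\cF_j\), the next block equals \(y\) with probability \(\pi(T_yh_{jk})\), which is also the normalizing constant of the next filter. Hence~\eqref{eq:drift} gives
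\[
\bbE_\pi[V_{j+1}\mid\cF_j]=\sum_{y\in\cO^k}\norm{T_yh_{jk}}_*\le1+\tfrac14V_j .
\]
Given \(\cF_j\), the state \(X_{(j+m)k}\) has density \(P^{*mk}h_{jk}\), and the blocks \((Z_i)_{i>j+m}\) are generated from this state. By~\eqref{eq:mix}, for \(m\ge1\) their conditional law is within \(4^{-m}V_j\) of their unconditional law in \(\ell^1\). For \(m=0\) the distance is at most \(2\). The hypotheses of Lemma~\ref{lem:martingale} therefore hold.

As a function of the blocks, \(F\) has differences bounded by the block sums \(d_j\) of the \(c_t\), and \(\sum_jd_j^2\le k\sum_tc_t^2\). Lemma~\ref{lem:martingale}, applied to \(\theta F\), gives
\[
\bbE_\pi e^{\theta(F-\bbE_\pi F)}\le\exp\Big(132^2\,\theta^2k\sum_tc_t^2\Big).
\]
Markov's inequality and optimization over \(\theta>0\) finish the proof.
\end{proof}

We turn to the two lemmas. The first is the only place where the channel meets the gap.

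\begin{lemma}[Summed Feynman--Kac estimate]
\label{lem:two-norm}
For \(1<p\le2\), \(m\ge1\) and \(u\in L^p(\pi)\),
\begin{equation}
\label{eq:gain}
\sum_{y\in\cO^m}\norm{T_yu}_p\le\exp\Big(m\,\frac{p-1}{p}\,\sfC_p\Big)\,\big\|P^{*m}|u|\big\|_p .
\end{equation}
Under the assumptions of Theorem~\ref{thm:mcdiarmid}, there are \(p\in(1,2]\) and \(B\ge1\) such that \(\norm{u}_*:=\norm{u}_p/B\) satisfies~\eqref{eq:drift} and~\eqref{eq:mix}.
\end{lemma}

\begin{proof}
Since \(|T_yu|\le T_y|u|\), it suffices to prove~\eqref{eq:gain} for a probability density \(u\). Let \(X_s\) have law \(u\pi\), and put \(v:=P^{*m}u\) and \(L_y:=\prod_{i=1}^mW(y_i\mid f_{s+i}(X_{s+i}))\). Then
\[
(T_yu)(x)=v(x)\,\bbE[L_y\mid X_{s+m}=x].
\]
Let \(R\) attain the minimum in the definition of \(\sfC_p\), and write \(R(y):=\prod_iR(y_i)\). Along every trajectory, \(\sum_yL_y^pR(y)^{1-p}\le e^{m(p-1)\sfC_p}\), because the sum factorizes over the \(m\) times. Conditional Jensen's inequality therefore gives
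\[
\sum_yR(y)^{1-p}\norm{T_yu}_p^p\le e^{m(p-1)\sfC_p}\norm{v}_p^p .
\]
By H\"older's inequality, \(\big(\sum_y\norm{T_yu}_p\big)^p\) is at most the left-hand side. This proves~\eqref{eq:gain}.

Now choose \(p\) for which the expression in the supremum in~\eqref{eq:k} is at least \(\Gamma/2\), and put \(B:=e^{k(p-1)\sfC_p/p}\). The operator \(P^{*k}-\Pi\) has norm at most \(2\) on \(L^1\) and at most \(A\lambda^k\) on \(L^2\). By the Riesz--Thorin theorem, its norm \(\rho\) on \(L^p\) is at most \(2A\lambda^{2k(p-1)/p}\). Hence
\[
\rho B\le2Ae^{-k\Gamma/2}\le\tfrac14 .
\]
Since \(\norm{P^{*k}|u|}_p\le\norm{u}_1+\rho\norm{u}_p\), inequality~\eqref{eq:gain} yields~\eqref{eq:drift}. Finally, \(\norm{P^{*mk}u-\pi(u)}_1\le\rho^m\norm{u}_p\) and \(\rho^mB\le4^{-m}\), which is~\eqref{eq:mix}.
\end{proof}

The second lemma adapts an idea of \citet{dedecker2015}: the Doob martingale is sampled only at return times to a good set. Here the good set is a set of filters, and no minorization is available.

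\begin{lemma}[Concentration from good times]
\label{lem:martingale}
Let \(Z_1,\dots,Z_J\) take values in a finite set, with natural filtration \((\cF_j)\). Let \(V_j\ge0\) be adapted, with \(V_0\le4\) and \(\bbE[V_{j+1}\mid\cF_j]\le1+V_j/4\). Suppose that on \(\{V_j\le4\}\), for every \(m\ge0\), the conditional law of \((Z_i)_{i>j+m}\) given \(\cF_j\) is within \(4^{1-m}\) of its unconditional law in \(\ell^1\). If \(F\) has differences bounded by \((d_j)\), then
\[
\bbE e^{F(Z)-\bbE F(Z)}\le\exp\Big(132^2\sum_jd_j^2\Big).
\]
\end{lemma}

\begin{proof}
Call \(j\) \emph{good} if \(V_j\le4\) or \(j=J\). Let \(Z'\) be an independent copy of \(Z\), and set
\[
M_j:=\bbE[F(Z)\mid\cF_j],\qquad G_j:=\bbE[F(Z_1,\dots,Z_j,Z'_{j+1},\dots,Z'_J)\mid\cF_j].
\]
Clearly \(|G_j-G_{j-1}|\le d_j\). Fix the first \(j\) arguments of \(F\), and replace the others by a reference symbol one at a time, from left to right. This writes \(F\) as a constant plus \(\sum_{i>j}\varphi_i(z_i,\dots,z_J)\), with \(|\varphi_i|\le d_i\). Hence, at a good time \(j\),
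\[
|M_j-G_j|\le e_j:=\sum_{m\ge0}4^{1-m}d_{j+1+m},
\]
where \(d_i:=0\) for \(i>J\). Put \(b_j:=d_j+e_{j-1}+e_j\) for \(j\ge1\). The triangle inequality in \(\ell^2\) gives \(\sum_jb_j^2\le12^2\sum_jd_j^2\).

Let \(j<J\) be good, and let \(j+\ell\) be the next good time. Until the last paragraph, all expectations are conditional on \(\cF_j\). The drift condition implies \(\bbE[V_{i+1}\mid\cF_i]\le\frac12\max(4,V_i)\). By induction, \(\bbE[V_{j+l};\,\ell\ge l]\le2^{2-l}\) for \(1\le l\le J-j\). Since \(V_{j+l}>4\) on \(\{\ell>l\}\),
\begin{equation}
\label{eq:return}
\bbP\{\ell>l\}\le2^{-l},\qquad l\ge0 .
\end{equation}
Let \(\Delta:=M_{j+\ell}-M_j\) and \(S:=b_{j+1}^2+\dots+b_{j+\ell}^2\). Then \(\bbE\Delta=0\) by optional stopping, and
\[
|\Delta|\le b_{j+1}+\dots+b_{j+\ell}\le\sqrt{\ell S}\le S+\ell/4 .
\]
Using \(e^\Delta\le1+\Delta+\frac12\Delta^2e^{|\Delta|}\) and \(1-e^{-S}\le\sqrt S\), we obtain
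\[
e^{\Delta-S}\le1+\Delta+\sqrt\ell\,S+\tfrac12\ell Se^{\ell/4}\le1+\Delta+2Se^{\ell/2}.
\]
As \(\sqrt e/2<5/6\), the bound~\eqref{eq:return} gives \(\bbE[e^{\ell/2};\,\ell\ge m]\le12\,(5/6)^m\). Therefore
\[
\bbE e^{\Delta-S}\le e^{\psi_j},\qquad\psi_j:=24\sum_{m\ge1}(5/6)^mb_{j+m}^2 .
\]

It follows that the product of the factors \(e^{\Delta-S-\psi_j}\) over the successive good times \(j<J\) has expectation at most \(1\). The increments \(\Delta\) add up to \(F(Z)-\bbE F(Z)\), and the terms \(S\) add up to \(\sum_jb_j^2\). The terms \(\psi_j\) add up to at most \(120\sum_jb_j^2\). Since \(121\cdot12^2=132^2\), the lemma follows.
\end{proof}

\subsection{The capacity condition is sharp}

Above the threshold, the law of the observations can split into two pieces at linear Hamming distance.

\begin{theorem}
\label{thm:converse}
Let \(W\) be a channel, and suppose that one of the following holds:
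\begin{itemize}
\item[(a)] \(\sfC>2\log(1/\lambda)\), and \(A\) is large enough in terms of \(\lambda\) and \(W\);
\item[(b)] \(\sfC\ge2\log(1/\lambda)+\log6\), and \(A=1\);
\item[(c)] \(\sfC>0\), \(A=1\), and \(\lambda<1\) is close enough to \(1\) in terms of \(W\).
\end{itemize}
Then there is \(\alpha>0\) with the following property. For every large \(n\), there are a finite chain satisfying~\eqref{eq:gap}, observables \(f_t\), and a function \(F:\cO^n\to\bbR\) with differences bounded by \(1\), such that
\[
\bbP_\pi\{F(Y)=0\}\ge\tfrac13,\qquad\bbP_\pi\{F(Y)\ge\alpha n\}\ge\tfrac13 .
\]
\end{theorem}

\begin{proof}
We build a time-inhomogeneous walk, which Lemma~\ref{lem:cyclic} turns into a homogeneous chain. We then show that its middle state can be read from the observations even after \(\alpha n\) of them are altered.

\medskip\noindent
\emph{The walk.} Let \(D\ge4\) be even. By the theorem of \citet{friedman2008}, for every large \(N\) there are permutations \(s_1,\dots,s_D\) of \([N]:=\{1,\dots,N\}\) whose average, as an operator on mean-zero functions, has norm at most \(2/\sqrt D\). Let \(s_0\) be the identity. Given an \(r\)-periodic sequence \(\eta_t\in[0,1]\), put \(p_t(0):=1-\eta_t\) and \(p_t(i):=\eta_t/D\) for \(1\le i\le D\). Given further permutations \(\tau_t\), define
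\[
Z_t:=s_{I_t}\big(\tau_t(Z_{t-1})\big),
\]
where \(Z_0\) is uniform and the \(I_t\sim p_t\) are independent. The \(t\)-th kernel preserves the uniform law, and its norm on mean-zero functions is at most \(1-\eta_t+2\eta_t/\sqrt D\). Let \(H\) be the average entropy of \(p_t\) over a period. We choose the parameters so that \(\delta:=\sfC-H>0\).

In case (a), fix \(\varrho\) with \(2\log(1/\lambda)<\varrho<\sfC\), and put \(r:=\lceil\varrho^{-1}\log D\rceil\). Let \(\eta_t=1\) if \(r\) divides \(t\), and \(\eta_t=0\) otherwise. Then \(H\le\varrho\). For large \(D\) we have \(2/\sqrt D\le\lambda^r\), so any \(m\) consecutive steps have norm at most \(\lambda^{m-r}\). In case (b), take \(\eta_t=1\) and an even \(D\) with \(4\lambda^{-2}\le D<6\lambda^{-2}\). In case (c), take \(D=6\) and a constant \(\eta_t=\eta>0\) with \(\sfh(\eta)+\eta\log6<\sfC\). In all three cases, Lemma~\ref{lem:cyclic} with \(d=rn\) realizes \(Z_1,\dots,Z_n\) as time-dependent functions of a finite chain satisfying~\eqref{eq:gap}.

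\medskip\noindent
\emph{A random code.} Take \(N:=\lceil e^{\delta n/4}\rceil\). Choose the \(\tau_t\) uniformly at random. Choose labels \(\phi_t(z)\in\cI\), for \(t\le n\) and \(z\in[N]\), with the capacity-achieving law \(Q\). All these choices are independent, and we call them the \emph{environment}. The input of the channel at time \(t\) is \(\phi_t(Z_t)\). Put
\[
\iota(a,y):=\log\frac{W(y\mid a)}{R_Q(y)}\in[-\infty,\infty),\qquad\bar\iota:=\max\iota\ge0,
\]
and note that
\begin{equation}
\label{eq:mean-one}
\sum_aQ(a)e^{\iota(a,y)}=1\qquad\text{for every }y .
\end{equation}
Fix \(\alpha\in(0,1/2)\) with \(\sfh(\alpha)+\alpha(1+\bar\iota)\le\delta/8\). Say that a path \((z_0,i_1,\dots,i_n)\), with states \(z_t\), \emph{explains} \(y\in\cO^n\) if
\[
\sum_{t\in J}\big(\log p_t(i_t)+\iota(\phi_t(z_t),y_t)\big)\ge\delta|J|-\alpha n
\qquad\text{for every interval }J\subseteq[n].
\]
For now, probabilities include the randomness of the environment. For the true path and \(y=Y\), the summands are independent and bounded, and their means add up to \(\delta|J|+O(1)\). By the classical Hoeffding inequality and a union bound, the true path explains \(Y\) with probability \(1-o(1)\).

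Let \(m:=\lceil n/2\rceil\). We claim that, with probability \(1-o(1)\), no path with \(z_m\ne Z_m\) explains a word \(y\) within Hamming distance \(\alpha n\) of \(Y\). Suppose that such a path exists. Let \(E:=\{t:y_t\ne Y_t\}\), and let \(J=[t_1,t_2]\subseteq[n]\) be the largest interval containing \(m\) on which \(z_t\ne Z_t\). Then
\begin{equation}
\label{eq:score}
\Sigma:=\sum_{t\in J}\log p_t(i_t)+\sum_{t\in J\setminus E}\iota(\phi_t(z_t),Y_t)\ge\delta|J|-\alpha(1+\bar\iota)n .
\end{equation}
The segment \((z_{t_1-1},i_{t_1},\dots,i_{t_2})\) is a \emph{detour}, by which we mean three things. It avoids the true path throughout \(J\). If \(t_1>1\), then \(z_{t_1-1}=Z_{t_1-1}\). If \(t_2<n\), then \(s_i(\tau_{t_2+1}(z_{t_2}))=Z_{t_2+1}\) for some \(i\).

Fix \(J\) and \(E\), and sum \(e^\Sigma\) over all detours. Conditionally on the permutations, the true path and \(Y\), the labels along a detour are independent with law \(Q\). By~\eqref{eq:mean-one}, the conditional mean of \(e^\Sigma\) is \(\prod_{t\in J}p_t(i_t)\), and these products add up to \(1\) over all step sequences. There are \(N\) possible starting states if \(t_1=1\), and only one otherwise. If \(t_2<n\), the fresh permutation \(\tau_{t_2+1}\) sends \((z_{t_2},Z_{t_2})\) to a uniform pair of distinct points. The last requirement on a detour then has probability at most \((D+1)/(N-1)\). Thus
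\[
\bbE\sum_{\text{detours}}e^\Sigma\le N^{\one\{t_1=1\}}\Big(\frac{D+1}{N-1}\Big)^{\one\{t_2<n\}} .
\]
If \(t_1=1\) or \(t_2=n\), then \(|J|\ge n/2\). So in every case the right-hand side, multiplied by \(e^{-\delta|J|}\), is \(O(e^{-\delta n/4})\). By Markov's inequality, some detour satisfies~\eqref{eq:score} with probability \(O(e^{-\delta n/4+\alpha(1+\bar\iota)n})\). There are at most \(n^2e^{\sfh(\alpha)n}\) pairs \((J,E)\), and the claim follows from the choice of \(\alpha\).

\medskip\noindent
\emph{The function.} Fix an environment in which the two events above have joint probability \(1-o(1)\). Let \(\cS\) be the set of words explained by some path with \(z_m\le N/2\), and let \(F\) be the Hamming distance to \(\cS\). The state \(Z_m\) is uniform. Outside an event of probability \(o(1)\), we have \(F(Y)=0\) if \(Z_m\le N/2\), and \(F(Y)>\alpha n\) otherwise.
\end{proof}

\begin{lemma}[Removing the time dependence]
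\label{lem:cyclic}
Let \((K_t)\) be a \(d\)-periodic sequence of Markov kernels preserving a law \(\mu\). There is a homogeneous chain \(X_t=(X_t^j)_{j\bmod d}\) with invariant law \(\mu^{\otimes d}\) such that, in stationarity, \((X_t^t)_{t\ge0}\) is the chain with initial law \(\mu\) and kernels \(K_1,K_2,\dots\). Moreover, \(\norm{P^m-\Pi}\) is at most the largest norm of a product \(K_{j+1}\cdots K_{j+m}\) on mean-zero functions.
\end{lemma}

\begin{proof}
Given \(X_{t-1}\), draw the coordinates \(X_t^j\sim K_j(X_{t-1}^{j-1},\cdot)\) independently. The first assertion is immediate. Up to a permutation of the coordinates, \(P^m\) is the tensor product of the operators \(K_{j+1}\cdots K_{j+m}\). Each factor is a contraction that fixes the constants and preserves their orthogonal complement. Expanding the tensor product along these decompositions gives the bound.
\end{proof}

The convex concentration inequality of \citet{samson2000} also has no analogue under a spectral gap, however small \(\lambda\) is.

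\begin{corollary}[Convex functions]
For every \(\lambda\in(0,1)\) there is \(c>0\) such that the following holds for all large \(n\). There are a chain with \(\norm{P-\Pi}\le\lambda\), observables \(f_t:\cX\to[0,1]\), and a convex function \(G\), \(1\)-Lipschitz for the Euclidean norm, such that \(\operatorname{Var}_\pi G(f_1(X_1),\dots,f_n(X_n))\ge cn\).
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:converse}(b) to the noiseless channel on \(\{1/q,2/q,\dots,1\}\), with \(q\ge6\lambda^{-2}\). Let \(\cS:=\{F=0\}\), and define \(G\) by
\[
2\sqrt n\,G(y):=\max_{y'\in\cS}\big(2\langle y,y'\rangle-|y'|^2\big)=|y|^2-\operatorname{dist}(y,\cS)^2 .
\]
This function is convex and \(1\)-Lipschitz. By~\eqref{eq:hoeffding}, the variance of \(|Y|^2\) is \(O(n)\). The squared distance is \(0\) with probability at least \(1/3\), and at least \(\alpha n/q^2\) with probability at least \(1/3\), so its variance has order \(n^2\).
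\end{proof}

\subsection{Comparison with existing results}

The inequalities of \citet{marton1996}, \citet{paulin2015} and \citet{dedecker2015} apply to functions of the whole trajectory. Theorem~\ref{thm:mcdiarmid} applies only to functions of the observations, but it needs nothing beyond~\eqref{eq:gap} and the capacity condition. Theorem~\ref{thm:converse}(b), for a noiseless channel, shows that some restriction of this kind is necessary for every \(\lambda>0\).

Several ingredients have a history. The H\"older argument behind~\eqref{eq:gain} is the one used by \citet{arimoto1973} for the strong converse to the coding theorem. The number \(\Gamma\) is his exponent at rate \(2\log(1/\lambda)\), restricted to orders \(p\le2\). This rate also appears in the lower bound of \citet{avez1976} on the entropy of a random walk in terms of its spectral radius. The trade-off between expansion and the number of bits an observer can see goes back to \citet{impagliazzo1994}. Inequality~\eqref{eq:drift} is an averaged inequality of the type introduced by \citet{lasota1973}. The construction in Theorem~\ref{thm:converse} is a random trellis code, scored with the metric of \citet{fano1963}. What is new, to our knowledge, is that concentration under a spectral gap has a threshold, and that these two arguments meet at it.

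\section{Stability of the nonlinear filter}

We now show that~\eqref{eq:drift} and~\eqref{eq:mix} also control the dependence of the filter on its prior.

\paragraph{Relation to earlier work.}
Exponential stability is classical under Doeblin-type conditions on the signal; see \citet{atar1997}. For nondegenerate observations, \citet{vanhandel2009} proved stability, without a rate, whenever the signal is ergodic in total variation. Tail triviality of the signal is not enough \citep{vanhandel2012}. With infinitely many observations per time step, the ergodic behaviour of the filter can change with the noise level \citep{rebeschini2015}. Conditions of Poincar\'e type on the filter itself are studied by \citet{kim2021} and \citet{mehta2026}. We are not aware of an earlier sharp criterion in terms of the spectral gap of the signal.

\paragraph{Setup.}
Let \(X_0\) have law \(\nu=g\pi\). The correct filter has density \(h_t^\nu:=T_yg/\pi(T_yg)\), where \(y=(Y_1,\dots,Y_t)\), while \(h_t\) is computed from the prior \(\pi\). Since \(T_yg=T_y\one\cdot\bbE_\pi[g(X_0)\mid X_t=\cdot\,,\,Y_{1:t}=y]\), we have
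\begin{equation}
\label{eq:bayes}
\bbE_\nu\norm{h_t^\nu-h_t}_1
=\bbE_\pi\big|\bbE_\pi[g(X_0)\mid X_t,Y_{1:t}]-\bbE_\pi[g(X_0)\mid Y_{1:t}]\big| .
\end{equation}

\begin{theorem}
\label{thm:filter}
Assume~\eqref{eq:gap} and \(\sfC<2\log(1/\lambda)\), and suppose that \(W(y\mid a)\ge w>0\) for all \(a\) and \(y\). Then, for every probability density \(g\in L^2(\pi)\) and every \(t\ge0\),
\[
\bbE_\nu\norm{h_t^\nu-h_t}_1\le4\,\norm{g}_2\exp\Big(-\frac{w^{5k}}{720\,k}\,t\Big).
\]
\end{theorem}

\begin{remark}
The right-hand side of~\eqref{eq:bayes} is a seminorm in \(g\), bounded by \(2\norm{g}_1\). By approximation, it tends to zero for every \(\nu\ll\pi\).
\end{remark}

\begin{remark}
Positivity of \(W\) cannot be omitted, for the reason found by \citet{kaijser1975}. Let \(X_t=(\xi_{t-1},\xi_t)\) with independent fair signs \(\xi_t\), and let \(Y_t=\xi_{t-1}\xi_t\). Then \(P^2=\Pi\), but a filter that knows \(\xi_0\) knows every \(\xi_t\).
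\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Put \(s:=5k\), \(\beta:=w^s/96\) and \(\cN(u):=\norm{u}_1+\beta\norm{u}_*\). Weighting the strong norm by a small parameter follows \citet{hairer2011}. Let \(j:=\lfloor t/s\rfloor\). Apply Lemma~\ref{lem:contraction} below \(j\) times, starting from the pair \((g,\one)\). For the remaining \(t-js\) steps, use~\eqref{eq:sum} and the Cauchy--Schwarz inequality. We obtain constants \(c_y\), \(y\in\cO^t\), such that \(u_y:=T_yg-c_yT_y\one\) satisfies
\[
\sum_y\sqrt{\norm{u_y}_1\norm{T_y\one}_1}\le e^{-\beta j}\sqrt{\cN(g)\cN(\one)}\le2e^{-\beta j}\norm{g}_2^{1/2}.
\]
Let \(U:=\bbE_\pi[g(X_0)\mid Y_{1:t}]\,\norm{h_t^\nu-h_t}_1\), so that the quantity to be bounded is \(\bbE_\pi U\). On the event that \(y\) is observed,
\[
U\,\norm{T_y\one}_1=\norm{T_yg-\pi(T_yg)h_t}_1=\norm{u_y-\pi(u_y)h_t}_1\le2\norm{u_y}_1 .
\]
Hence \(\bbE_\pi U^{1/2}\le2^{3/2}e^{-\beta j}\norm{g}_2^{1/2}\). Also \(\bbE_\pi U^2\le4\norm{g}_2^2\). By H\"older's inequality,
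\[
\bbE_\pi U\le\big(\bbE_\pi U^{1/2}\big)^{2/3}\big(\bbE_\pi U^2\big)^{1/3}\le2^{5/3}e^{-2\beta j/3}\norm{g}_2 .
\]
Since \(j\ge t/s-1\) and \(2^{5/3}e^{2\beta/3}\le4\), this is the stated bound.
\end{proof}

\begin{lemma}[Contraction modulo the filter]
\label{lem:contraction}
In the setting of Theorem~\ref{thm:filter}, let \(u,v\in L^p(\pi)\) be real, with \(v\ge0\) and \(v\ne0\). There is \(c\in\bbR\) such that
\[
\sum_{y\in\cO^s}\sqrt{\cN\big(T_y(u-cv)\big)\,\cN(T_yv)}\le e^{-\beta}\sqrt{\cN(u)\,\cN(v)} .
\]
\end{lemma}

\begin{proof}
All sums are over \(y\in\cO^s\). Iterating~\eqref{eq:drift} five times and using~\eqref{eq:sum} gives
\begin{equation}
\label{eq:five}
\sum_y\norm{T_yu}_*\le\tfrac43\norm{u}_1+2^{-10}\norm{u}_* .
\end{equation}
Call \(u\) \emph{flat} if \(\norm{u}_*\le32\norm{u}_1\). From~\eqref{eq:sum} and~\eqref{eq:five},
\[
\sum_y\cN(T_yu)\le\big(1+\tfrac43\beta\big)\norm{u}_1+2^{-10}\beta\norm{u}_*\le
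\begin{cases}
(1+2\beta)\,\cN(u)&\text{always},\\
(1-4\beta)\,\cN(u)&\text{if \(u\) is not flat}.
\end{cases}
\]
In the second case we used \(\frac{16}3\norm{u}_1\le\frac16\norm{u}_*\) and \(\beta\le1/96\). The same bounds hold for \(v\), and \((1+2\beta)(1-4\beta)\le e^{-2\beta}\). If \(u\) or \(v\) is not flat, the Cauchy--Schwarz inequality proves the lemma with \(c=0\).

Suppose that both are flat. It suffices to find \(c\) with \(\sum_y\cN(T_y(u-cv))\le(1-4\beta)\cN(u)\). We may assume that \(\pi(v)=1\), that \(u\ne0\), and, changing the sign of \(u\) if needed, that \(a:=\pi(u_+)\ge\norm{u}_1/2\). By~\eqref{eq:mix},
\[
\norm{P^{*s}u_+/a-\one}_1\le\tfrac1{16},\qquad\norm{P^{*s}v-\one}_1\le\tfrac1{32}.
\]
Let \(E:=\{P^{*s}u_+\ge a/2,\ P^{*s}v\le2\}\). Markov's inequality gives \(\pi(E^c)\le5/32\), and therefore \(\int_{E^c}P^{*s}v\,d\pi\le1/4\). Take \(c:=w^sa/4\). On \(E\), for every \(y\),
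\[
T_yu_+\ge w^sP^{*s}u_+\ge2c\ge c\,P^{*s}v\ge c\,T_yv .
\]
Thus \(|T_y(u-cv)|\le T_y|u|-cT_yv\) on \(E\), while \(|T_y(u-cv)|\le T_y|u|+cT_yv\) on \(E^c\). Summing over \(y\) and integrating,
\[
\sum_y\norm{T_y(u-cv)}_1\le\norm{u}_1-\frac c2\le(1-6\beta)\norm{u}_1 .
\]
Since \(c\le\norm{u}_1/4\), applying~\eqref{eq:five} to \(u\) and to \(v\) gives \(\sum_y\norm{T_y(u-cv)}_*\le2\norm{u}_1+2^{-10}\norm{u}_*\). The last two estimates give the required bound.
\end{proof}

The converse holds for a single model, at arbitrarily large times.

\begin{theorem}
\label{thm:unstable}
Suppose that \(\sfC>2\log(1/\lambda)\). There are a chain satisfying~\eqref{eq:gap} for some \(A\), a periodic sequence of observables, and a density \(g\le2\), such that
\[
\limsup_{t\to\infty}\bbE_\nu\norm{h_t^\nu-h_t}_1>0 .
\]
If \(\lambda^{-2}\) is an integer, one may take \(A=1\) and an observable that does not depend on time.
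\end{theorem}

\begin{proof}
Choose positive integers \(r\) and \(D\) with \(\lambda^{-2r}\le D<e^{r\sfC}\). If \(\lambda^{-2}\) is an integer, take \(r=1\) and \(D=\lambda^{-2}\). Mark every vertex of the infinite rooted \(D\)-ary tree with a word of law \(Q^{\otimes r}\) and a fair sign, all independently. Let \(\mu\) be the law of the marked tree. Define a chain \((\Xi_j)\) with kernel \(K\) as follows. Create a new root with fresh marks, attach the current tree as a uniformly chosen child, and give the other \(D-1\) children independent trees of law \(\mu\).

This kernel preserves \(\mu\). Its adjoint averages a function over the \(D\) subtrees of the root, which are independent. Hence \(K\) has norm \(D^{-1/2}\) on mean-zero functions. Apply Lemma~\ref{lem:cyclic} with \(d=r\), \(K_1=K\) and \(K_2=\dots=K_r=I\). The resulting chain satisfies~\eqref{eq:gap} with \(A=\lambda^{1-r}\), and \(X_t^t=\Xi_{\lceil t/r\rceil}\). During the \(j\)-th block of \(r\) times, let the observables read the letters of the word at the root of \(\Xi_j\).

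Let \(\sigma\) be the sign at the root of \(\Xi_0\), and put \(g:=1+\sigma\). Under \(\bbP_\pi\) the observations are independent of \(\sigma\). So at time \(t=jr\), the quantity~\eqref{eq:bayes} equals \(\bbE_\pi|\bbE_\pi[\sigma\mid X_t,Y_{1:t}]|\).

The root of \(\Xi_0\) is a vertex \(v\) of depth \(j\) in \(\Xi_j\), and its \(l\)-th ancestor is the root of \(\Xi_l\). Given \(v\), the marks of \(\Xi_j\) are still independent with their original laws. For a vertex \(v'\) of depth \(j\), let \(\iota_l(v')\) be the sum of the \(r\) values of \(\iota\) obtained by pairing the word at the \(l\)-th ancestor of \(v'\) with the \(l\)-th block of observations. Put
\[
L(v'):=\exp\sum_{l=1}^j\iota_l(v'),\qquad
\Psi:=\frac{\sum_{v'}L(v')\operatorname{sign}(v')}{\sum_{v'}L(v')} .
\]
Then \(\Psi\) is a function of \((X_t,Y_{1:t})\) with \(|\Psi|\le1\). The signs are independent of \(v\), the words and the observations, so
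\[
\bbE_\nu\norm{h_t^\nu-h_t}_1\ge\bbE_\pi[\sigma\Psi]=\bbE_\pi\frac{L(v)}{\sum_{v'}L(v')} .
\]
Condition on \(v\), the words at its ancestors, and the observations. Write \(\iota_l:=\iota_l(v)\). For \(i\ge1\), at most \(D^i\) vertices \(v'\) have the \(i\)-th ancestor of \(v\) as their closest common ancestor with \(v\). For each of them, \eqref{eq:mean-one} shows that \(L(v')/L(v)\) has conditional mean \(e^{-\iota_1-\dots-\iota_{i-1}}\). By Jensen's inequality,
\[
\bbE_\nu\norm{h_t^\nu-h_t}_1\ge\bbE_\pi\Big[\Big(1+\sum_{i\ge1}D^ie^{-\iota_1-\dots-\iota_{i-1}}\Big)^{-1}\Big].
\]
The \(\iota_l\) are independent and identically distributed, with mean \(r\sfC>\log D\). The series converges almost surely by the strong law of large numbers. The right-hand side is therefore a positive number that does not depend on \(j\).
\end{proof}

\paragraph{Discussion.}
The two theorems locate a phase transition in a concrete model. Take the tree chain with \(r=1\) and letters uniform on an alphabet of size \(q>D\ge2\). Observe the letter at the root, replaced with probability \(\epsilon\in(0,1-1/q)\) by a uniformly chosen different letter. Neither the chain nor the observable depends on \(\epsilon\). The filter is exponentially stable if
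\[
\log q-\sfh(\epsilon)-\epsilon\log(q-1)<\log D,
\]
and it is unstable under the opposite strict inequality. Every \(P^m(x,\cdot)\) is singular with respect to \(\pi\) here, because \(X_m\) contains an exact copy of \(X_0\). Criteria based on ergodicity in total variation therefore apply at no noise level.

\section{Conclusions}

A spectral gap of any size controls sums. For general functions with bounded differences, and for the filter, it gives bounds independent of the state space when \(\sfC<2\log(1/\lambda)\), and it need not when \(\sfC>2\log(1/\lambda)\). Two questions remain open. The first is the critical case \(\sfC=2\log(1/\lambda)\). The second is the exact threshold for McDiarmid's inequality within the smaller classes of chains with \(A=1\) and of reversible chains. Theorem~\ref{thm:mcdiarmid} covers both classes, but Theorem~\ref{thm:converse} leaves a window of width \(\log6\) for the former, and its examples are not reversible.

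\end{document}
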